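\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{How Many Clean Entries Does Efficient Robust PCA Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of a random $n\times n$ matrix of rank $r$ when all but a fraction $\alpha$ of its entries are corrupted by independent additive noise of unknown distribution. Up to logarithmic factors, convex programming is known to succeed for $\alpha\ge\sqrt{r/n}$, while $\alpha\ge r/n$ is enough to identify the matrix. We show that the rank determines how far efficient methods can go below the first bound. For rank one, we give a polynomial-time algorithm that works down to the sharp statistical threshold $\log n/n$. For every fixed rank and all symmetric noise, we give a polynomial-time algorithm for $\alpha=n^{-1/2-\beta}$ with any $\beta<1/(4r+4)$. Conversely, for $r\ge6$, bounded estimators of low coordinate degree fail at $\alpha=\sqrt{r/n}\,n^{-8/(r-3)}$, up to logarithmic factors. Thus a gain of order $1/r$ in the exponent is possible, and these estimators can gain no more than that order.
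\end{abstract}

\section{Introduction and Motivation}

In this paper we ask how few uncorrupted entries are needed to recover a low-rank matrix in polynomial time. We observe
\begin{equation}\label{eq:model}
Y=L+Z,\qquad L=UV^\top,
\end{equation}
where $U,V\in\R^{n\times r}$ have independent standard Gaussian entries and rows $u_i,v_j$. The noise $Z$ is \emph{oblivious}, that is, independent of $(U,V)$. An entry is \emph{clean} if $Z_{ij}=0$. We are promised a fraction $\alpha$ of clean entries, but we do not know where they are.

Separating $L$ from $Z$ is the problem of robust principal component analysis (PCA), and the standard method is the convex program of \cite{CLMW,CSPW}. When the errors have random positions and signs, this program tolerates any constant $\alpha>0$ \cite{GWLCM}, and in fact any $\alpha\ge\sqrt{r/n}\,\mathrm{polylog}(n)$ \cite{CJSC}. The same order appears in the analysis of PCA with oblivious outliers in \cite{dLNNST}, where it is also shown to be necessary for a worst-case matrix $L$. That lower bound does not apply to \eqref{eq:model}. As we verify below, $L$ is then determined by $Y$ as soon as $\alpha\ge(r/n)\,\mathrm{polylog}(n)$.

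The same quadratic gap occurs in linear regression with oblivious outliers. In dimension $d$, an order of $d/\alpha$ samples identifies the regressor, and the Huber estimator uses $d/\alpha^2$ \cite{dNS}. Diakonikolas, Gao, Kane, Lafferty and Pensia \cite{DGKLP} ask whether an efficient algorithm can lower the exponent of $\alpha$, and show that statistical query algorithms cannot. We take up this question for matrices. Here there is an additional tool, since clean entries satisfy polynomial identities \cite{KTT}. For rank one, checking all short cycles, as is done in synchronization \cite{LS}, handles $\alpha=n^{-1+c}$ in time $n^{O(1/c)}$. This is not polynomial near the statistical threshold. For $r\ge2$, checking minors gives no improvement, because a typical clean entry lies in a clean $(r+1)\times(r+1)$ submatrix only when $\alpha\gtrsim n^{-2/(r+2)}$. For these ranks we know of no earlier efficient algorithm that is polynomially below $\sqrt{r/n}$, and of no earlier evidence that the gap is real.

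Let us see where the difficulty lies. Take $r$ fixed and $\alpha=\theta/\sqrt n$ with $\theta$ small. Start from Gaussian noise of variance slightly above $n$, which hides $L$ completely, and add an atom of mass $\alpha$ at zero. There are two ways to do this.
\begin{itemize}
\item[(i)] The mass is taken from the \emph{whole} distribution. The atom then stands above the background, and the small entries of $Y$ carry visible information about $L$.
\item[(ii)] The mass is taken from a \emph{neighborhood of zero} of width about $\theta$. The atom then sits in a hole. As long as our uncertainty about $L_{ij}$ is much larger than $\theta$, the atom and the hole cancel, and the noise looks Gaussian.
\end{itemize}
In case (ii), it seems that we must know $L$ to accuracy $\theta$ before the clean entries become useful. However, a fraction of about $\theta^r$ of the vectors $u_i$ and $v_j$ have norm below $\theta$. On the corresponding block, the uncertainty is small from the start.

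\textbf{Main observation}. \textit{The short rows of the factors form a block in which the clean entries cannot be hidden. This block is large enough to be solved by itself when $\theta\ge n^{-c/r}$. When $\theta\le n^{-C/r}$, any few rows are well conditioned at scale $\theta$, and the atom can be hidden from all local statistics.}

Our contributions are the following.
\begin{itemize}
\item For rank one, we recover $L$ in polynomial time whenever the clean entries form a connected graph without bridges, whatever the other entries of $Z$ are. This attains the sharp threshold $\alpha=\log n/n$.
\item For every fixed rank, we recover $L$ in polynomial time when $\alpha=n^{-1/2-\beta}$ and $\beta<1/(4r+4)$. The noise distribution is symmetric and otherwise arbitrary and unknown.
\item For every rank $r\ge6$, we construct symmetric noise with $\alpha\approx\sqrt{r/n}\,n^{-8/(r-3)}$ under which bounded estimators of low coordinate degree do no better than the zero matrix. For $r\ge\log n$, this matches convex programming up to logarithmic factors.
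\end{itemize}

Section~\ref{sec:analysis} states the algorithms and the results for the three cases. Section~\ref{sec:conclusions} discusses what they settle and what they leave open. All proofs are in the Appendix.

\section{Recovery Analyses of Robust PCA}\label{sec:analysis}

We give a theorem for each case and then a corollary that interprets it. Throughout, $n$ is sufficiently large, $K=\log n$, and ``with high probability'' means with probability tending to one. For a matrix $M$, we write $\|M\|$ for the operator norm, $\|M\|_\infty$ for the largest absolute entry, and $M_{IJ}$ for a submatrix. We regard a set of entries as a bipartite graph on the $n$ rows and $n$ columns.

\begin{ass}\label{ass:noise}
The entries of $Z$ are independent of $(U,V)$ and are i.i.d.\ from a distribution $\mu$ with $\mu(\{0\})\ge\alpha$. The distribution $\mu$ may depend on $n$.
\end{ass}

We first record what is possible without a limit on the running time.

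\begin{prop}\label{prop:info}
There are an absolute constant $C$ and an estimator that does not depend on $\mu$ with the following property. If Assumption~\ref{ass:noise} holds with $\alpha\ge rK^C/n$, the estimator equals $L$ with high probability.
\end{prop}

\subsection{Rank one}

When $r=1$, the alternating sum of $\log|Y_e|$ around a clean cycle is zero. We find all such relations at once by lattice basis reduction \cite{LLL}. This way of finding integer relations goes back to \cite{LO}, and it has closed other statistical gaps in \cite{AHSS,ZSWB}.

\begin{algorithm}[h]
\caption{Rank-one recovery with accuracy $\eps$}\label{alg:one}
\begin{enumerate}
\item Set $b=\lceil3n^5+n\log_2(1/\eps)\rceil$, $R=4n\,2^{n^2/2}$ and $\mathcal E=\{e:|Y_e|<2n\}$.
\item For $e\in\mathcal E$, compute an integer $\tilde\ell_e$ within distance $1$ of $2^b\log|Y_e|$.
\item Compute an LLL-reduced basis of the lattice $\{(k,\langle k,\tilde\ell\rangle):k\in\mathbb Z^{\mathcal E}\}$. Let $\hat{\mathcal G}$ be the union of the supports of $k$ over the basis vectors of norm at most $R$.
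\item Return the rank-one matrix that agrees with $Y$ on a spanning tree of $\hat{\mathcal G}$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:one}
Let $r=1$ and $\eps\in(0,1)$. Let $Z$ be any fixed matrix whose zero entries form a connected graph without bridges on all $2n$ vertices. With probability $1-O(1/n)$, Algorithm~\ref{alg:one} uses $\mathrm{poly}(n,\log(1/\eps))$ bit operations and returns $\hat L$ with $\|\hat L-L\|_\infty\le\eps$.
\end{thm}

\begin{cor}\label{cor:one}
Let $r=1$ and fix $c\in(0,1)$. If Assumption~\ref{ass:noise} holds with $\alpha\ge(1+c)\log n/n$, then Algorithm~\ref{alg:one} succeeds with high probability. If $\alpha\le(1-c)\log n/n$, then for some $\mu$ satisfying Assumption~\ref{ass:noise}, every estimator has $\|\hat L-L\|_\infty\ge1$ with high probability.
\end{cor}

Thus rank one has no gap between statistics and computation, even in the leading constant.

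\subsection{Fixed rank}

For higher rank we use gradient steps on a robust loss. Their progress is governed by the following smooth version of $\Prob\{|z|\le s\}$.

\begin{defn}
For $s\in(0,\infty)$, let $p(s)=\E_{z\sim\mu}\sech^2(z/s)$, and let $p(\infty)=1$.
\end{defn}

The function $p$ is nondecreasing, and $p(s)\ge\alpha$ for all $s$. Fix $r$ and $0<\beta<1/(4r+4)$, let $\alpha=n^{-1/2-\beta}$, and define
\begin{gather*}
\eta=\frac{1/2-(2r+2)\beta}{7r+9},\qquad\Lambda=n^\eta,\qquad q=\frac{\Lambda^3}{\sqrt n},\qquad\theta=\frac\alpha q,\qquad\kappa=K^{8r+5},\\
\rho_k=\frac{\theta}{\Lambda K^k},\qquad s_k=\frac{\rho_k}{K^3},\qquad N_k=\frac{n\rho_k^r}{K^{4r+1}},\qquad k_0=\left\lceil\frac{\log(2/\theta)}{\log(K/2000)}\right\rceil.
\end{gather*}
The data are read in disjoint batches. We draw independent sets $\Omega_1,\Omega_2,\dots$, each containing every entry independently with probability $1/\Lambda$. Batch $t$ consists of the entries of $\Omega_t$ that lie in no earlier set.

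Algorithm~\ref{alg:refine} takes an estimate $M$ of $L_{IJ}$ with entrywise error at most $\delta$ and halves the error. A finite parameter $w$ suppresses residuals larger than $w$. We use the convention $1/\infty=0$. The ingredients of this step are known: an entrywise transformation before PCA \cite{PWBM}, clipping and fresh samples \cite{JNS}, and cross approximation \cite{GTZ}.

\begin{algorithm}[h]
\caption{$\textsc{Refine}(I,J,M,\delta,w)$}\label{alg:refine}
\begin{enumerate}
\item Take a new batch. Let $\hat p(x)$ be the average of $\sech^2((Y_{ij}-M_{ij})/x)$ over its entries in $I\times J$. Set $s=\Lambda\delta$, $\hat a=\hat p(s)/s-\hat p(w)/w$ and $\psi(x)=\tanh(x/s)-\tanh(x/w)$.
\item For $l=1,2$, take a new batch, and obtain $M^{(l)}$ from $M$ by adding $\Lambda\psi(Y_{ij}-M_{ij})/\hat a$ at each entry of the batch in $I\times J$.
\item Let $A$ and $B$ hold the top $r$ left and right singular vectors of $M^{(1)}$. Project their rows onto the balls of radius $\kappa/\sqrt{|I|}$ and $\kappa/\sqrt{|J|}$, respectively.
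\item Replace $M$ by $M^{(2)}B(A^\top M^{(2)}B)^{-1}A^\top M^{(2)}$, and replace $\delta$ by $\delta/2$.
\end{enumerate}
\end{algorithm}

With $w=\infty$, the step works while $p(s)$ is at least of order $q$. With a finite $w$ such that $p(w)\le2q$, it works once $s\le\theta w/4$. Algorithm~\ref{alg:main} crosses the range of scales between these two regimes by passing to the block of short rows.

\begin{algorithm}[h]
\caption{Rank-$r$ recovery with accuracy $\eps$}\label{alg:main}
\begin{enumerate}
\item Set the first batch aside. Let $M=0$ and $\delta=K^2$. While $\delta>\eps$ and $\hat p(\Lambda\delta)\ge q$, with $\hat p$ computed on a new batch, call $\textsc{Refine}([n],[n],M,\delta,\infty)$. If $\delta\le\eps$, return $M$.
\item Choose a block in one of two ways.
\begin{enumerate}
\item If $\delta\le\rho_0/8$, let $I$ and $J$ index the rows and columns of $M$ of norm at most $\rho_0\sqrt n/2$. Set $w=\Lambda\delta$. Then replace $M$ by $M_{IJ}$ and $\delta$ by $K\rho_0\delta$.
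\item Otherwise, let $\hat p_i(x)$ be the average of $\sech^2(Y_{ij}/x)$ over the entries of the first batch in row $i$. Accept row $i$ at level $k$ if
\[
\hat p_i(s_k)\ge\alpha/4\quad\text{and}\quad\hat p_i(Ks_k)\le K\hat p_i(s_k)/200,
\]
and test the columns in the same way. Choose $1\le k\le k_0$ for which the accepted sets $I$ and $J$ both have size at least $N_k$. Set $w=\theta/8$, $M=0$ and $\delta=\rho_k^2$.
\end{enumerate}
\item Call $\textsc{Refine}(I,J,M,\delta,w)$ until $\delta\le\eps e^{-K^2}$.
\item Fix $I_0\subseteq I$ of size $r$. For each $i\in[n]$, find $S\subseteq J$ of size $r+1$ that minimizes $\big|\det\binom{M_{I_0S}}{Y_{iS}}\big|$. Take $S_0\subset S$ of size $r$ and set $\hat L_{iJ}=Y_{iS_0}M_{I_0S_0}^{-1}M_{I_0J}$. Repeat this with rows and columns exchanged, starting from the estimate on $[n]\times J$, and return the result.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:fixed}
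Fix $r\ge1$ and $0<\beta<1/(4r+4)$. Let Assumption~\ref{ass:noise} hold with $\alpha=n^{-1/2-\beta}$ and a symmetric $\mu$. Let $\eps\in(0,1)$ satisfy $\log(1/\eps)\le n^{o(1)}$. Then Algorithm~\ref{alg:main} uses $n^{r+O(1)}$ operations and, with high probability, returns $\hat L$ with $\|\hat L-L\|_\infty\le\eps$.
\end{thm}

Here we count real arithmetic operations, evaluations of elementary functions and singular value decompositions. Symmetry of $\mu$ corresponds to the random signs assumed in \cite{GWLCM,CJSC,dLNNST}.

\begin{cor}\label{cor:fixed}
In the setting of Theorem~\ref{thm:fixed}, suppose that $\mu\{0<|z|\le2\eps\}=o(n^{-2})$. Then, with high probability, the clean entries are exactly those with $|Y_{ij}-\hat L_{ij}|\le\eps$, and their completion of minimum nuclear norm is exactly $L$.
\end{cor}

\subsection{Lower bounds}

We now bound the possible gain. We work with functions of low coordinate degree \cite{Hopkins,Kunisky} and measure their mean squared error, as is done for polynomials in \cite{SW}.

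\begin{defn}
An estimator $f:\R^{n\times n}\to\R^{n\times n}$ is \emph{$D$-local} if
\[
f(Y)=\sum_{S\subseteq[n]^2,\ |S|\le D}f_S(Y_S),
\]
where the $f_S$ are measurable and $\|f_S(\cdot)\|_\infty\le n^D$.
\end{defn}

The functions $f_S$ may depend on $\mu$ and may read their arguments to infinite precision. The class therefore contains power iterations on bounded entrywise transformations of $Y$. It also contains sums of exact tests on minors and cycles, which ordinary low-degree polynomials cannot express.

\begin{thm}\label{thm:lower}
Let $6\le r\le n$ and $1\le D\le n^{1/50}$. There is a symmetric distribution $\mu$ with
\[
\mu(\{0\})\ge\sqrt{\frac rn}\cdot\frac{n^{-8/(r-3)}}{D^4\log^8n}
\]
under which every $D$-local estimator satisfies $\E\|f(Y)-L\|_F^2\ge(1-o(1))\,\E\|L\|_F^2$.
\end{thm}

The closest earlier construction is that of \cite{DGKLP}, where a discrete Gaussian imitates Gaussian noise. We discretize only a short interval around zero, using Gauss quadrature to match moments as in \cite{DKS}. The affected entries then form a sparse graph. This sparsity is what allows the argument to work at bounded rank.

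\begin{cor}\label{cor:lower}
In each of the following cases, there is a symmetric $\mu$ satisfying Assumption~\ref{ass:noise} under which no $D$-local estimator is asymptotically better than the zero matrix.
\begin{itemize}
\item[(i)] The rank $r\ge6$ and $\beta>8/(r-3)$ are fixed, $\alpha=n^{-1/2-\beta}$, and $D\le n^c$ for some $c=c(r,\beta)>0$.
\item[(ii)] $\log n\le r\le n$, $D\le\log^an$ for a fixed $a$, and $\alpha=\sqrt{r/n}\,\log^{-4a-9}n$.
\end{itemize}
\end{cor}

By Proposition~\ref{prop:info}, case (i) contains identifiable instances for every $r\ge20$.

\section{Conclusions}\label{sec:conclusions}

We have shown that $\sqrt{r/n}$ is not the computational threshold of robust PCA at any fixed rank. At rank one, the threshold is the statistical one. At rank $r$, the exponent can be improved by any amount below $1/(4r+4)$, and for $r\ge6$ local estimators cannot improve it by more than $8/(r-3)$. The factor $n^{-\Theta(1/r)}$ becomes constant at logarithmic rank. From that rank on, our lower bound matches the guarantee for convex programming in \cite{CJSC} up to logarithms.

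Our results have three limitations. We determine the order of the gain in the exponent but not its constant, and we do not decide whether a gap exists for $2\le r\le19$. The lower bound is unconditional but concerns local estimators, so for general polynomial-time algorithms it is evidence and not a proof. Finally, the algorithms are asymptotic and rely on the clean entries being exact.

\clearpage
\section*{Appendix}

\section*{Useful Lemmas}

Besides the scalar Chernoff and Bernstein inequalities, we use the following facts.

\begin{lem}[\cite{LLL}]\label{lem:lll}
A reduced basis of an integer lattice of rank $d$ can be computed in polynomial time. Every lattice vector $x$ is an integer combination of the reduced basis vectors of norm at most $2^{d/2}\|x\|$.
\end{lem}

Indeed, let $b_i$ be the last basis vector that appears in $x$, and let $b_i^*$ be its Gram--Schmidt vector. Then $\|x\|\ge\|b_i^*\|$, and a reduced basis satisfies $\|b_j\|\le2^{(i-1)/2}\|b_i^*\|$ for $j\le i$.

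\begin{lem}[\cite{CR,Recht}]\label{lem:completion}
There is an absolute constant $C$ such that the following holds. Reveal each entry of $L=UV^\top$ independently with probability at least $rK^C/(2n)$. With high probability, $L$ is the unique completion of minimum nuclear norm, and restriction to the revealed entries is injective on the tangent space of the rank-$r$ matrices at $L$.
\end{lem}

\begin{lem}[\cite{DS,Tropp,Wedin}]\label{lem:matrix}
\begin{itemize}
\item[(a)] For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$.
\item[(b)] Let $E$ be an $a\times b$ matrix with $a,b\le n$. Suppose that its entries are independent and centered, bounded by $h$, and of variance at most $v$. Then $\|E\|=O(\sqrt{v\max(a,b)K}+hK)$ with probability at least $1-n^{-10}$.
\item[(c)] Let $M$ have rank $r$, and let $\|E\|\le\sigma_r(M)/2$. Let $A_*$ and $A$ hold the top $r$ left singular vectors of $M$ and $M+E$. Then $\|A-A_*O\|_F=O(\sqrt r\,\|E\|/\sigma_r(M))$ for some orthogonal matrix $O$.
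\end{itemize}
\end{lem}

\begin{lem}\label{lem:cross}
If $M$ has rank at most $r$ and the $r\times r$ matrix $A^\top MB$ is invertible, then $M=MB(A^\top MB)^{-1}A^\top M$.
\end{lem}

\begin{proof}
Write $M=FG^\top$, where $F$ and $G$ have $r$ columns. Both $A^\top F$ and $G^\top B$ are invertible, and they cancel in the formula.
\end{proof}

\section*{Proof of Proposition~\ref{prop:info}}

\begin{proof}
We use the algebraic description of completability from \cite{KTT}. For a set $S$ of entries, let $\mathcal V_S\subseteq\R^S$ be the Zariski closure of $\{M_S:\operatorname{rank}M\le r\}$. Its dimension is at most $r(2n-r)$. Define the linear space
\[
\mathcal T_S=\{z\in\R^S:\mathcal V_S+\R z\subseteq\mathcal V_S\},
\]
and call $e\in S$ \emph{free in $S$} if its coordinate vector lies in $\mathcal T_S$.

Invertible scalings of rows and columns preserve $\mathcal V_S$, and hence $\mathcal T_S$. Given $z\in\mathcal T_S$ and $e=(i,j)$, scale all rows except $i$ and all columns except $j$ by a factor tending to zero. The limit shows that $e$ is free whenever $z_e\ne0$.

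Fix $Z$, and suppose that $Y_S\in\mathcal V_S$ with positive probability. Let $P$ be a polynomial that vanishes on $\mathcal V_S$. Then $P((UV^\top)_S+Z_S)$ is a polynomial in $(U,V)$ that vanishes on a set of positive measure, so it vanishes identically. Hence $\mathcal V_S+Z_S\subseteq\mathcal V_S$. By iteration, $\mathcal V_S+tZ_S\subseteq\mathcal V_S$ for all positive integers $t$, and therefore for all real $t$. Thus, almost surely, every corrupted entry of every set $S$ with $Y_S\in\mathcal V_S$ is free in $S$.

Let $\hat{\mathcal G}$ consist of the entries that are not free in some set $S$ containing them with $Y_S\in\mathcal V_S$. We have shown that these entries are clean. Conversely, let $S$ be the set of all clean entries, so that $Y_S\in\mathcal V_S$. Assign each entry of $S$ at random to one of two parts, and apply Lemma~\ref{lem:completion} to both. Every $e\in S$ is missing from one part, so the projection of $\mathcal V_S$ to $S\setminus\{e\}$ has dimension $r(2n-r)$. If $e$ were free, $\mathcal V_S$ would have larger dimension. Hence $\hat{\mathcal G}=S$, and nuclear norm completion from $\hat{\mathcal G}$ returns $L$.
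\end{proof}

\section*{Proof of Theorem~\ref{thm:one}}

\begin{proof}
Put $\eps_1=\eps n^{-7}$, $\gamma=\eps_1n^{-4}$, $\ell_e=\log|Y_e|$ and $a_{ij}=-Z_{ij}/v_j$. With probability $1-O(1/n)$,
\begin{gather}
n^{-2}\le|u_i|,|v_j|\le\sqrt n\quad\text{and}\quad|Y_{ij}|\ge n^{-5}\qquad\text{for all }i,j,\label{eq:sizes}\\
|a_{ij}-a_{ij'}|\ge\gamma\qquad\text{whenever }j'\ne j\text{ and }|Z_{ij}|>\eps_1.\label{eq:poles}
\end{gather}
The first line follows from Gaussian tail and density bounds. For the second, the density of $1/v_j$ is at most $1$, so each of the at most $n^3$ triples fails with probability at most $2\gamma/\eps_1$. Under \eqref{eq:sizes}, the set $\mathcal E$ contains all clean entries and is contained in the fixed set $\mathcal E'=\{e:|Z_e|\le3n\}$. The logarithms can also be computed from polynomially many bits of $Y$.

\emph{Every clean entry is in $\hat{\mathcal G}$.} A clean entry is not a bridge, so it lies on a clean cycle of length at most $2n$. Let $k$ have alternating entries $\pm1$ along this cycle. Then $\langle k,\ell\rangle=0$, and so $|\langle k,\tilde\ell\rangle|\le2n$. The corresponding lattice vector has norm at most $4n$. By Lemma~\ref{lem:lll}, it is a combination of basis vectors of norm at most $R$, whose supports must therefore cover the cycle.

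\emph{Every entry of $\hat{\mathcal G}$ has $|Z_e|\le\eps_1$.} A lattice vector of norm at most $R$ satisfies
\[
\|k\|\le R\quad\text{and}\quad|\langle k,\ell\rangle|\le\xi:=2^{-b}(n+1)R.
\]
Fix an integer vector $k$ supported on $\mathcal E'$ such that $k_{ij}\ne0$ for some entry with $|Z_{ij}|>\eps_1$. Fix $v$ satisfying its bounds in \eqref{eq:sizes} and \eqref{eq:poles}, and fix all coordinates of $u$ except $x=u_i$. Let $S$ be the support of $k$ in row $i$. As a function of $x$, the quantity $F(x)=\langle k,\ell\rangle$ has derivative
\[
F'(x)=\sum_{j'\in S}\frac{k_{ij'}}{x-a_{ij'}}=\frac{P(x)}{\prod_{j'\in S}(x-a_{ij'})},
\]
where $P$ has degree less than $n$. All the poles lie in $[-H,H]$ with $H=3n^3$. By \eqref{eq:poles},
\[
|P(a_{ij})|=|k_{ij}|\prod_{j'\in S\setminus\{j\}}|a_{ij}-a_{ij'}|\ge\gamma^n.
\]

Let $\tau=2^{-2n^4}$. Suppose that $x\in[-H,H]$ is at distance at least $\tau$ from every complex root $\zeta$ of $P$. Then $|x-\zeta|/|a_{ij}-\zeta|\ge\tau/(\tau+2H)\ge\tau/(3H)$ for each root. Factoring $P$ gives
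\[
|F'(x)|\ge\big(\gamma\tau/(6H^2)\big)^n.
\]
The excluded points have total length at most $2n\tau$. After removing them and the poles, we are left with at most $2n+1$ intervals, on each of which $F$ is monotone. Therefore
\[
\Prob\{|F(u_i)|\le\xi,\ |u_i|\le H\}\le2n\tau+2(2n+1)\,\xi\left(\frac{6H^2}{\gamma\tau}\right)^n\le3n\tau,
\]
by the choice of $b$. There are at most $(2R+1)^{n^2}\le2^{n^4}$ vectors $k$ with $\|k\|\le R$. A union bound proves the claim.

\emph{Reconstruction.} The graph $\hat{\mathcal G}$ contains the clean graph, so it has a spanning tree. Each $L_{ij}$ is an alternating product of at most $2n$ values $L_e^{\pm1}$ along a path in this tree. On the tree, $|Y_e/L_e-1|\le\eps_1n^4$. Since $|L_{ij}|\le n$, the error is at most $5n^6\eps_1\le\eps/2$. Polynomial precision suffices to keep the rounding error below $\eps/2$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:fixed}}

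In this section, constants may depend on $r$ and $\beta$, and $a\lesssim b$ means $a\le n^{o(1)}b$. The algorithm uses at most $T=O(K^2+\log(1/\eps))\lesssim1$ batches. Let
\[
I^{(k)}=\{i:\|u_i\|\le\rho_k\},\qquad J^{(k)}=\{j:\|v_j\|\le\rho_k\}.
\]
For $0\le k\le k_0$, call $I\times J$ \emph{admissible with radius $\rho_k$} if $I\subseteq I^{(k)}$, $J\subseteq J^{(k)}$ and $|I|,|J|\ge N_k$. We also call $[n]\times[n]$ admissible, with radius $K$. Since $K^{k_0}\lesssim1/\theta$ and $\theta=n^{-\beta}\Lambda^{-3}$, the definition of $\eta$ gives
\begin{equation}\label{eq:blocksize}
N_k\gtrsim n(\theta^2/\Lambda)^r=n^{1/2+2\beta}\Lambda^9\qquad(0\le k\le k_0+4).
\end{equation}

\begin{lem}\label{lem:blocks}
With high probability, the following statements hold.
\begin{itemize}
\item[(a)] All rows of $U$ and $V$ have norm at most $K$, and all their singular values are $(1+o(1))\sqrt n$.
\item[(b)] $|I^{(k)}|$ and $|J^{(k)}|$ are $\Theta(n\rho_k^r)$ for $0\le k\le k_0+4$.
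\item[(c)] Every admissible block of radius $\rho$ satisfies $\|L_{IJ}\|_\infty\le\rho^2$ and $\sigma_r(L_{IJ})\ge\rho^2\sqrt{|I||J|}/\kappa$.
\item[(d)] For every admissible block and all $i,j\in[n]$, the batches together cover a fraction $\lesssim1/\Lambda$ of $\{i\}\times J$ and of $I\times\{j\}$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:matrix}(a), and it implies (c) for the full matrix. Part (b) follows from \eqref{eq:blocksize} and the Chernoff bound.

For (c), let $\zeta=K^{-4r-2}$. For a unit vector $e$, the set $\{u:\|u\|\le\rho_k,\ |\langle u,e\rangle|\le2\zeta\rho_k\}$ has Gaussian measure $O(\zeta\rho_k^r)$. Apply the Chernoff bound for all $e$ in a $\zeta$-net of the sphere. It follows that, for every unit vector $e$, at most $O(\zeta n\rho_k^r)\le N_k/2$ indices in $I^{(k)}$ satisfy $|\langle u_i,e\rangle|\le\zeta\rho_k$. Thus $\sigma_r(U_I)\ge\zeta\rho_k\sqrt{|I|/2}$ for every admissible block. The same holds for $V_J$, and $\sigma_r(L_{IJ})\ge\sigma_r(U_I)\sigma_r(V_J)$.

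For (d), the sets $\Omega_t$ are independent of $(U,V)$. By the Chernoff bound, they cover at most a fraction $2T/\Lambda$ of each row and of each set $\{i\}\times J^{(k)}$. By (b), $|J^{(k)}|\lesssim|J|$. The argument for columns is the same.
\end{proof}

In the next lemma we condition on $U$, $V$, the sets $\Omega_t$ drawn so far, and the noise in these sets. We assume that Lemma~\ref{lem:blocks} holds for this history. The noise in the unused entries is then still i.i.d.\ from $\mu$.

\begin{lem}\label{lem:refine}
Let $I\times J$ be admissible with radius $\rho$, and put $N=\min(|I|,|J|)$. Suppose that $I,J,M,\delta,w$ are determined by the history and that $\|M-L_{IJ}\|_\infty\le\delta\le K\rho^2$. Let $s=\Lambda\delta$. For each fixed $x\ge s$, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:phat}
\hat p(x)=(1+O(1/\Lambda))\,p(x).
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:conditions}
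s\le w,\qquad\frac{p(w)}w\le\frac{p(s)}{2s},\qquad Np(s)^2\ge\Lambda^5p(w).
\end{equation}
Then, with probability $1-O(n^{-2})$, \textsc{Refine} returns a matrix of rank at most $r$ with entrywise error at most $\delta/2$.
\end{lem}

\begin{proof}
The function $\log\sech^2$ is $2$-Lipschitz. Hence, for all $z$, all $|y|\le\delta$ and all $x\ge s$,
\begin{equation}\label{eq:loglip}
\sech^2((y+z)/x)=(1+O(1/\Lambda))\sech^2(z/x).
\end{equation}
By Lemma~\ref{lem:blocks}(d) and the Chernoff bound, a new batch has at least $N^2/(4\Lambda)$ entries in the block. We have $p(x)\ge\alpha$, and $N^2\alpha\ge\Lambda^4$ by \eqref{eq:blocksize}. Another Chernoff bound and \eqref{eq:loglip} give \eqref{eq:phat}.

\emph{Bias and variance.} Let $a=p(s)/s-p(w)/w$. By \eqref{eq:conditions}, $a\ge p(s)/(2s)$, and so $\hat a=(1+O(1/\Lambda))a$. Let $h(y)=\E\psi(y+z)$. Symmetry of $\mu$ gives $h(0)=0$, and \eqref{eq:loglip} gives $h'(y)=(1+O(1/\Lambda))a$ for $|y|\le\delta$.

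Consider $E^{(l)}=M^{(l)}-L_{IJ}$, conditionally on all earlier batches. Its entries are independent. At an unused entry, with $y=L_{ij}-M_{ij}$, the mean is $h(y)/\hat a-y=O(\delta/\Lambda)$. At a used entry, the value is at most $\delta$ in magnitude. By Lemma~\ref{lem:blocks}(d),
\begin{equation}\label{eq:bias}
\text{the average of }|\E E^{(l)}_{ij}|\text{ over any row or column is }\lesssim\delta/\Lambda.
\end{equation}
Since $s\le w$, we have $|\psi(x)|\le1-\tanh(|x|/w)\le\sech^2(x/w)\le1$. Thus $\E\psi(y+z)^2\le2p(w)$. The centered entries of $E^{(l)}$ therefore have variance and magnitude at most
\begin{equation}\label{eq:variance}
O\left(\frac{\Lambda^3\delta^2p(w)}{p(s)^2}\right)=O\left(\frac{N\delta^2}{\Lambda^2}\right)\quad\text{and}\quad O\left(\frac{\Lambda^2\delta}{p(s)}\right)=O\left(\frac{N\delta}{\Lambda}\right),
\end{equation}
respectively. Here we used \eqref{eq:conditions} and $p(w)\ge p(s)$.

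\emph{The matrices $A$ and $B$.} We bound the mean of $E^{(1)}$ by \eqref{eq:bias} and the Schur test, and its centered part by \eqref{eq:variance} and Lemma~\ref{lem:matrix}(b). This gives
\[
\|E^{(1)}\|\lesssim\sqrt{|I||J|}\,\delta/\Lambda,
\]
and hence $\|E^{(1)}\|=o(\sigma_r(L_{IJ}))$. Let $A_*$ hold the left singular vectors of $L_{IJ}$. By Lemma~\ref{lem:blocks}(c), its rows have norm at most $\rho^2\sqrt{|J|}/\sigma_r(L_{IJ})\le\kappa/\sqrt{|I|}$. Projecting the rows of $A$ therefore cannot increase its distance from any $A_*O$ with $O$ orthogonal. By Lemma~\ref{lem:matrix}(c), $\|A-A_*O\|_F=o(1)$ for some such $O$. The same holds for $B$. In particular, $\|A\|,\|B\|\le2$.

\emph{The update.} Define
\[
x_i=\frac{L_{iJ}B}{\sqrt{|J|}},\qquad y_j=\frac{A^\top L_{Ij}}{\sqrt{|I|}},\qquad W=\frac{A^\top L_{IJ}B}{\sqrt{|I||J|}}.
\]
Then $\|x_i\|,\|y_j\|\le2\rho^2$ and $\|W^{-1}\|\le2\kappa/\rho^2$. By Lemma~\ref{lem:cross}, $L_{ij}=x_iW^{-1}y_j$. The output is the same expression with $M^{(2)}$ in place of $L_{IJ}$.

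The matrices $A$ and $B$ are fixed before the last batch is drawn. By their row bounds, \eqref{eq:bias}, \eqref{eq:variance} and Bernstein's inequality, every $x_i$ and $y_j$ changes by $\lesssim\delta/\Lambda$. The same then holds for $W$, which is $A^\top/\sqrt{|I|}$ times the matrix with rows $x_i$. These changes are $o(\rho^2/\kappa)$. Hence $x_iW^{-1}y_j$ changes by $\lesssim\kappa^2\delta/\Lambda$, which is less than $\delta/2$.
\end{proof}

\begin{lem}\label{lem:test}
With high probability, for every $1\le k\le k_0$, all rows accepted at level $k$ lie in $I^{(k)}$. If $p(Ks_k)\le Kp(s_k)/2000$, then all rows in $I^{(k+4)}$ are accepted at level $k$. The same holds for columns.
\end{lem}

\begin{proof}
Condition on $u_i$, and put $t=\|u_i\|$ and $s=s_k$. The entries of row $i$ are i.i.d.\ copies of $tg+z$ with $g\sim\Nor(0,1)$. Let $p_t(x)=\E\sech^2((tg+z)/x)$. Since $\alpha n/\Lambda\ge n^{1/3}$, Chernoff bounds give the following for all rows and all tested scales $x$. If $p_t(x)<\alpha/8$, then $\hat p_i(x)<\alpha/4$. Otherwise, $\hat p_i(x)$ is within a factor $2$ of $p_t(x)$.

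Suppose that $t\le\rho_{k+4}=s/K$. Since $\log\sech^2$ is Lipschitz, $p_t(x)=(1+o(1))p(x)$ for $x\ge s$. The row is therefore accepted if $p(Ks)\le Kp(s)/2000$.

Suppose that $t>\rho_k=K^3s$. Let $\phi_t$ and $f_t$ be the densities of $tg$ and $tg+z$. Take $|y|,|y'|\le K^2s\le t/K$. For $|z|\le Kt$, we have $\phi_t(y-z)\le e^3\phi_t(y'-z)$. For $|z|>Kt$, we have $\phi_t(y-z)\le e^{-K^2/4}/t$. Let $f_{\min}$ be the minimum of $f_t$ on $[-K^2s,K^2s]$. On this interval we obtain $f_t\le e^3f_{\min}+e^{-K^2/4}/t$. Using $\int\sech^2=2$, we get
\[
p_t(s)\le41sf_{\min}+e^{-K^2/4},\qquad p_t(Ks)\ge Ksf_{\min}.
\]
If the first test is passed, then $p_t(s)\ge\alpha/8$, and hence $p_t(Ks)\ge Kp_t(s)/42$. It follows that $\hat p_i(Ks)\ge K\hat p_i(s)/168$, so the second test fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
There are $n^{o(1)}$ applications of Lemma~\ref{lem:refine}, so with high probability none of them fails. We follow the four steps of the algorithm.

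\emph{Step 1.} Initially, $\|L\|_\infty\le K^2=\delta$. When $\hat p(\Lambda\delta)\ge q$, equation \eqref{eq:phat} gives $np(\Lambda\delta)^2\ge\Lambda^6/4$. Thus \eqref{eq:conditions} holds with $w=\infty$, and the bound $\|M-L\|_\infty\le\delta$ is maintained. If the algorithm does not return in this step, it stops the loop with $p(\Lambda\delta)\le2q$.

\emph{Step 2(a).} Row $i$ of $M$ has norm within $\delta\sqrt n$ of $(1+o(1))\|u_i\|\sqrt n$. Hence $I^{(4)}\subseteq I\subseteq I^{(0)}$, and similarly for $J$. By Lemma~\ref{lem:blocks}(b), the block is admissible with radius $\rho_0$.

To bound the error on this block, take $A=U(U^\top U)^{-1}$ and $B=V(V^\top V)^{-1}$. Both have norm at most $2/\sqrt n$. The rows of $MB$ are $u_i+O(\delta)$, the columns of $A^\top M$ are $v_j+O(\delta)$, and $A^\top MB$ is within $O(\delta)$ of the identity. Since $M$ has rank at most $r$, Lemma~\ref{lem:cross} gives $|M_{ij}-L_{ij}|=O(\rho_0\delta)$ on $I\times J$. Thus the new value of $\delta$ bounds the error, and it is at most $K\rho_0^2$. For this new value, $\Lambda\delta=K\theta w/\Lambda$.

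\emph{Step 2(b).} Here $w=\theta/8$ is below the scale at which Step 1 stopped, so $p(w)\le2q$. Some $1\le k\le k_0$ satisfies $p(Ks_k)\le Kp(s_k)/2000$. Otherwise, since $Ks_k=s_{k-1}$,
\[
p(w)\ge p(s_0)>(K/2000)^{k_0}\alpha\ge2\alpha/\theta=2q.
\]
By Lemmas~\ref{lem:test} and \ref{lem:blocks}(b), at least $N_k$ rows and columns are accepted at this level. The algorithm therefore finds a level. Whichever level $k$ it takes, Lemma~\ref{lem:test} shows that the block is admissible with radius $\rho_k$. The matrix $M=0$ has error at most $\delta=\rho_k^2$ on the block, and $\Lambda\delta\le8\theta w/\Lambda$.

\emph{Step 3.} In both cases, $p(w)\le2q$ and $s=\Lambda\delta\le\theta w/4$. These bounds persist as $\delta$ decreases. With \eqref{eq:blocksize}, they give
\[
\frac{p(w)}w\le\frac{q\theta}{2s}=\frac\alpha{2s}\le\frac{p(s)}{2s},\qquad\frac{Np(s)^2}{p(w)}\ge\frac{N\alpha^2}{2q}\gtrsim\Lambda^6.
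\]
Thus \eqref{eq:conditions} holds in every call, and the error on the block falls to at most $\xi=\eps e^{-K^2}$.

\emph{Step 4.} When $J$ is chosen, every row has at least $|J|/2$ unused entries in $J$. Since $\alpha|J|\gtrsim\Lambda^9$, with high probability every row has $r+1$ clean entries in $J$. Similarly, every column has $r+1$ clean entries in $[n]$.

Below, $C$ is a constant that may change from line to line. For an $r\times r$ standard Gaussian matrix $G$, the value $|\det G|$ is a product of $r$ chi variables, so $\Prob\{|\det G|\le x^r\}\le rx$. For $|S|=r+1$,
\[
\det\binom{L_{I_0S}}{Y_{iS}}=\det(U_{I_0})\,\det\binom{V_S^\top}{Z_{iS}}.
\]
Given $Z$, rotation invariance shows that the last determinant has the absolute value of $\|Z_{iS}\|\det G$ in distribution. Take $x=n^{-r-3}$ and a union bound. With high probability, the displayed determinant has absolute value at least $n^{-C}\|Z_{iS}\|$ for all $i$, $I_0$ and $S$. The same holds with rows and columns exchanged. By the same estimate and Lemma~\ref{lem:blocks}(a), every $r\times r$ submatrix of $L$ has an inverse of norm at most $n^C$.

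Replacing $L_{I_0S}$ by $M_{I_0S}$ changes the determinant by at most $n^C\xi(1+\|Z_{iS}\|)$. A clean set $S$ gives a value of at most $n^C\xi$. Since $\xi$ is smaller than every inverse power of $n$, the minimizer satisfies $\|Z_{iS}\|\le n^C\xi$. The identity $L_{iJ}=L_{iS_0}L_{I_0S_0}^{-1}L_{I_0J}$ now shows that the error on $[n]\times J$ is at most $n^C\xi$. The pass over the columns loses another factor $n^C$, and the final error is below $\eps$.

This step takes $n^{r+O(1)}$ operations, and the other steps take $n^{O(1)}$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The notation of this proof is independent of the previous one. Let $m$ be the smallest odd integer that is at least $20DK$, and set
\[
x=\frac{n^{-4/(r-3)}}K,\qquad\rho=\frac x{m^2},\qquad s=\frac{\rho x\sqrt r}2,\qquad\sigma=K\sqrt n,\qquad W=5K^2r.
\]
Let $k=4$ if $r\le n^{1/20}$, and let $k=2D$ otherwise.

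\emph{The noise.} Let $\mu_0=\Nor(0,\sigma^2)$, let $\nu$ be its restriction to $[-s,s]$, and let $\nu_m$ be the $m$-point Gauss quadrature of $\nu$. Thus $\nu_m$ is a positive symmetric measure on $[-s,s]$ with the same moments as $\nu$ up to order $2m-1$. Define
\[
\omega=\nu_m-\nu,\qquad\mu=\mu_0+\omega.
\]
Then $\mu$ is a symmetric probability measure. The signed measure $\omega$ has total mass zero and total variation at most $1$.

Since $m$ is odd, zero is a node. Its weight is $\int\ell^2\,d\nu$, where $\ell$ is its Lagrange polynomial, which has degree $m-1$ and satisfies $\ell(0)=1$. Expanding $\ell$ in Legendre polynomials and using the Cauchy--Schwarz inequality gives $\ell(0)^2\le\frac{m^2}{2s}\int_{-s}^s\ell^2$. The density of $\nu$ is at least $1/(4\sigma)$ on $[-s,s]$. Hence
\[
\mu(\{0\})\ge\frac s{2m^2\sigma}=\sqrt{\frac rn}\,\frac{n^{-8/(r-3)}}{4m^4K^3}\ge\sqrt{\frac rn}\,\frac{n^{-8/(r-3)}}{D^4K^8}.
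\]

Let $\phi_s$ be the density of $\Nor(0,s^2)$. Its derivatives are Hermite polynomials times $\phi_s$, so $\|\phi_s^{(j)}\|_1\le s^{-j}\sqrt{j!}$. Expand $\phi_s(y-z)$ in $z$ to order $2m-1$, with the integral form of the remainder. The polynomial part integrates to zero against $\omega$, and therefore
\begin{equation}\label{eq:smooth}
\|\omega*\phi_s\|_1\le\frac{s^{2m}}{(2m)!}\,\|\phi_s^{(2m)}\|_1\le\frac1{\sqrt{(2m)!}}\le e^{-m}.
\end{equation}

\emph{Splitting the factors.} Write $U=\bar U+\rho U'$ and $V=\bar V+\rho V'$. The four matrices are independent, $\bar U$ and $\bar V$ have $\Nor(0,1-\rho^2)$ entries, and $U'$ and $V'$ are standard Gaussian. With $\bar L=\bar U\bar V^\top$, we have
\begin{equation}\label{eq:Lbar}
\E\|L-\bar L\|_F^2\le2\rho^2rn^2=o(rn^2),\qquad\E\|L\|_F^2=rn^2.
\end{equation}
Let $\mathcal A$ be the event that each of $\bar U$ and $\bar V$ has the following properties: its rows have norm at most $K\sqrt r$, its operator norm is at most $3\sqrt n$, and any $k$ of its rows have least singular value at least $2x\sqrt r$.

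We claim that $\Prob(\mathcal A)=1-o(1)$. The norm bounds follow from Lemma~\ref{lem:matrix}(a). If $r>n^{1/20}$, the same lemma bounds the probability that the last property fails by $4n^{2D}e^{-r/10}=o(1)$. Now let $r\le n^{1/20}$. The least singular value of four rows is at least half the smallest distance from one row to the span of the others. For standard Gaussian rows, each squared distance has law $\chi^2_{r-3}$. The bound $\Prob\{\chi^2_d\le yd\}\le(ey)^{d/2}$ and $r\le2(r-3)$ show that a distance is below $5x\sqrt r$ with probability at most $(12x)^{r-3}$. The total failure probability is thus at most
\[
8n^4(12x)^{r-3}=8(12/K)^{r-3}=o(1).
\]

Let $\mathcal B$ be the event that $U'$ and $V'$ have row norms at most $m\sqrt r$ and operator norms at most $m\sqrt n$. By Lemma~\ref{lem:matrix}(a), $\Prob(\mathcal B^c)\le e^{-m}$. On $\mathcal A\cap\mathcal B$, we have $\|L\|_\infty\le W-s$. Since $\sqrt k\le m$, we also have
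\begin{equation}\label{eq:position}
\|U\|\le4\sqrt n,\qquad\sigma_{\min}(U_R)\ge x\sqrt r\quad\text{for all row sets }R\text{ with }1\le|R|\le k,
\end{equation}
and the same holds for $V$.

\emph{The graph of small entries.} Let $\mathcal S$ be the event that the graph $\{e:|Y_e|\le W\}$ has no nonempty subgraph with at most $2D$ edges and minimum degree greater than $k$. If $k=2D$, this always holds. Otherwise, under noise $\mu_0$ and given $L$, the edges appear independently, each with probability at most $q_0=W/\sigma\le5Kn^{-0.45}$. A forbidden subgraph has $a\le D$ vertices and at least $5a/2$ edges. Hence
\[
\Prob_{\mu_0}(\mathcal S^c)\le\sum_{a=1}^D(2n)^a\binom{a^2}{\lceil5a/2\rceil}q_0^{\lceil5a/2\rceil}\le\sum_{a\ge1}\big(2n(2Dq_0)^{5/2}\big)^a=o(1).
\]

\emph{Comparing the two noise distributions.} Fix a $D$-local estimator $f$, and condition on $(\bar U,\bar V)$ in $\mathcal A$. Define
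\[
G(Y)=\mathbf 1_{\mathcal S}(Y)\,\|f(Y)-\bar L\|_F^2.
\]
There are at most $2n^{2D}$ terms in $f$, so $0\le G\le n^{9D}$. For a set $H$ of entries, let
\[
T_H=\int G(L+z)\prod_{e\in H}\omega(dz_e)\prod_{e\notin H}\mu_0(dz_e).
\]
Then $|T_H|\le n^{9D}$. Given $(U',V')$, the expectation of $G$ is $\sum_HT_H$ under noise $\mu$ and $T_\emptyset$ under noise $\mu_0$. We divide the nonempty sets $H$ into three classes. In the first two we work on $\mathcal B$, where every $e\in H$ has $|Y_e|\le W$ throughout the domain of integration.

First, let $|H|>2D$. The function $\|f(Y)-\bar L\|_F^2$ is a sum of terms that each depend on at most $2D$ entries. Each term therefore does not depend on $Y_e$ for some $e\in H$. The factor $\mathbf 1_{\mathcal S}$ is also constant as $z_e$ ranges over $[-s,s]$. Since $\omega$ has total mass zero, $T_H=0$.

Second, let $|H|\le2D$, and suppose that every vertex of $H$ has degree greater than $k$. Then $\mathcal S$ fails throughout the domain of integration, and again $T_H=0$.

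In the remaining case, $|H|\le2D$ and some vertex of $H$ has degree between $1$ and $k$. By symmetry, we may assume that it is a column $j$, with neighbors $R$. Fix $U$ satisfying \eqref{eq:position}, the other rows of $V$, and the noise outside column $j$. We do not condition on $\mathcal B$ here. The entries $Y_{ij}$ with $i\notin R$ are linear observations of $v_j$ in Gaussian noise. Given them, $v_j$ is Gaussian with covariance at least
\[
\big(\rho^{-2}+\|U\|^2/\sigma^2\big)^{-1}\,\mathrm{Id}\succeq(\rho^2/4)\,\mathrm{Id}.
\]
By \eqref{eq:position}, the vector $(L_{ij})_{i\in R}$ then has covariance at least $s^2\,\mathrm{Id}$. Choose $i_0\in R$. We can write this vector as another Gaussian vector plus an independent $\Nor(0,s^2)$ variable in coordinate $i_0$. The function $G$ depends on this variable and on $z_{i_0j}$ only through their sum. We integrate these two first and use \eqref{eq:smooth}. All other measures in the integral have total variation at most $1$, so
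\[
|\E_{V'}T_H|\le n^{9D}e^{-m}.
\]
Condition \eqref{eq:position} fails with probability at most $e^{-m}$, and so does $\mathcal B$. It follows that $|\E[\mathbf 1_{\mathcal B}T_H]|\le3n^{9D}e^{-m}$.

There are at most $2n^{4D}$ sets in the last class. Since $G\ge0$ and $e^{-m}\le n^{-20D}$,
\begin{equation}\label{eq:compare}
\E_\mu G\ge\E\Big[\mathbf 1_{\mathcal B}\sum_HT_H\Big]\ge\E_{\mu_0}G-(1+6n^{4D})\,n^{9D}e^{-m}\ge\E_{\mu_0}G-1.
\end{equation}

\emph{Gaussian noise hides $L$.} We now remove the conditioning and take noise $\mu_0$. With high probability, $\|V\|^2\le9n$ and $\|V\|_F^2=(1+o(1))rn$. Given $(V,Y)$, the rows of $U$ are independent Gaussian vectors with covariance $(\mathrm{Id}+V^\top V/\sigma^2)^{-1}$. This matrix lies between $(1-9/K^2)\,\mathrm{Id}$ and $\mathrm{Id}$. Thus $L$ is conditionally Gaussian, and its covariance $\Gamma$ has trace $(1+o(1))rn^2$ and norm at most $9n$.

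The variable $\|f(Y)-L\|_F^2$ has conditional mean at least $\operatorname{tr}\Gamma$. Its conditional variance is at most $4\|\Gamma\|$ times that mean. By Chebyshev's inequality, it is at least $(1-o(1))rn^2$ with high probability. By \eqref{eq:Lbar}, the same is true of $\|f(Y)-\bar L\|_F^2$. The events $\mathcal A$ and $\mathcal S$ also hold with high probability, so $\E_{\mu_0}[\mathbf 1_{\mathcal A}G]\ge(1-o(1))rn^2$.

Averaging \eqref{eq:compare} over $\mathcal A$ gives $\E_\mu\|f(Y)-\bar L\|_F^2\ge(1-o(1))rn^2$. The theorem follows from \eqref{eq:Lbar} and the triangle inequality.
\end{proof}

\section*{Proof of Corollary~\ref{cor:one}}

\begin{proof}
For fixed $c'>0$, the random bipartite graph with edge probability at least $(1+c')\log n/n$ is connected with high probability \cite{Palasti}. Delete each edge of the clean graph independently with probability $c/4$. The remaining edge probability is at least $(1+c/2)\log n/n$, so the result is connected with high probability. If the clean graph is disconnected or has a bridge, the result is disconnected with probability at least $c/4$. Hence this happens with probability $o(1)$, and Theorem~\ref{thm:one} applies conditionally on $Z$.

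For the converse, take $\mu=\alpha\delta_0+(1-\alpha)\Nor(0,n)$. The rows independently have no clean entry with probability $(1-\alpha)^n\ge n^{-1+c-o(1)}$. With high probability, some row $i$ has none. Reveal $V$ and the clean set. The posterior of $u_i$ is Gaussian with variance $(1+\|V\|^2/n)^{-1}=1/2+o(1)$. Since $\max_j|v_j|\to\infty$ in probability, some $L_{ij}$ has a Gaussian posterior with diverging variance. It cannot be estimated to within $1$.
\end{proof}

\section*{Proof of Corollary~\ref{cor:fixed}}

\begin{proof}
Suppose that $\|\hat L-L\|_\infty\le\eps$. Every clean entry then satisfies $|Y_{ij}-\hat L_{ij}|\le\eps$, and every entry that satisfies this has $|Z_{ij}|\le2\eps$. By a union bound, with high probability no corrupted entry is that small. Lemma~\ref{lem:completion} completes the proof.
\end{proof}

\section*{Proof of Corollary~\ref{cor:lower}}

\begin{proof}
It suffices to check that the atom in Theorem~\ref{thm:lower} has mass at least $\alpha$. In case (i), this holds for any $0<c\le1/50$ with $4c<\beta-8/(r-3)$. In case (ii), we have $n^{-8/(r-3)}\ge e^{-9}\ge1/\log n$ and $D^4\le\log^{4a}n$.
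\end{proof}

\end{document}
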